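\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\Xt}{\Xi_{\rm tot}}
\newcommand{\Xs}{\Xi_{\rm st}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Annealed complexities of a random non-gradient dynamics\\ with heterogeneous relaxation rates: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ degrees of freedom with unequal positive relaxation rates, coupled by a Gaussian field whose Jacobian has zero-range correlations. Lacroix-A-Chez-Toine and Fyodorov derived the annealed complexities of this model from a computation of the complex eigenvalue density and from several unproved random matrix hypotheses. We give a short proof of their formulae that needs neither. We assume that the empirical distribution of the rates converges, together with its absolute logarithmic moment. The rates need not be bounded or separated from zero. The total complexity is obtained for every gradient fraction $0\le\tau\le1$, and the complexity of stable equilibria for $0<\tau\le1$. The proof rests on two Gaussian identities for the characteristic polynomial and on elementary complex analysis.
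\end{abstract}

\section{Introduction and definition of the model}

How many equilibria does the system
\begin{equation}\label{ode}
\dot x_j=-\mu_jx_j+f_j(\mathbf x),\qquad j=1,\dots,N,
\end{equation}
have when $\mathbf f$ is a random field and $N$ is large, and how many of them are stable? The question is a nonlinear version of May's stability problem \cite{May}. The exponential growth rates of the two mean counts are called the annealed complexities.

For equal rates $\mu_j$, the total complexity was found by Fyodorov and Khoruzhenko \cite{FK}, and the complexity of stable equilibria by Ben Arous, Fyodorov and Khoruzhenko \cite{BFK}. The Jacobian is then a shifted real elliptic matrix, whose joint eigenvalue density is explicit; see \cite{Kiv,Bou} for finer results based on that density. For unequal rates this tool is lost. Ben Arous, Bourgade and McKenna \cite{BBM1} treated gradient fields, with bounded rates separated from zero, by means of their theory of symmetric random determinants \cite{BBM2}. At the opposite extreme of a Jacobian with independent entries, the total complexity follows from a recent determinant estimate of Touboul \cite[Theorem 6]{Tou}.

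The formulae for the general case are due to Lacroix-A-Chez-Toine and Fyodorov \cite{LF}. They compute the eigenvalue density of a diagonal plus an elliptic matrix, and differentiate the resulting implicit equations in each parameter, inside and outside the spectrum. They also assume that the determinant is self-averaging, that no eigenvalues stray from the limiting spectrum, and that pushing the spectrum past its edge has probability of order $e^{-CN^2}$. They therefore offer the formulae to mathematicians as conjectures. We know of no later proof in this generality.

Our aim is to prove these formulae by a shorter route, on which the eigenvalue density never appears. We estimate the characteristic polynomial directly, in four steps.
\begin{enumerate}
\item Its positive moments are averages over matrices of fixed size. Hadamard's inequality, applied to these matrices, gives a sharp upper bound.
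\item Its regularised negative moments are ordinary Gaussian integrals. They give the matching lower bound.
\item Outside the spectrum, a product of normalised determinants over roots of unity is close to $1$. It has no zeros, which gives stability.
\item Stability forces the logarithm of the characteristic polynomial to be analytic in a half-plane. Its limit is singular at the spectral edge, which rules out stability beyond the edge.
\end{enumerate}

Several ingredients are borrowed. The identity in step 1 is a standard Grassmann duality. Its two-determinant case is used in \cite[Appendix A]{LF}, and related identities appear in \cite{APS,LZ,TZ}. Gaussian integrals for regularised inverse determinants are also standard; see \cite{FT} for the real elliptic ensemble. Excluding outliers through the characteristic polynomial is the idea of \cite{BCG}, adapted to elliptic matrices in \cite{FG}. In place of the limit theorems of those papers we use a product in the manner of Graeffe's root-squaring. Step 4 adapts the argument of Yang and Lee \cite{YL} that a zero-free region excludes a phase transition. The change of variable $w\mapsto x_w$ below is familiar from the computation of Brown measures \cite{Ho}. No result of these papers is needed in the proofs.

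\subsection{Definition of the model}

Let $D=\diag(\mu_1,\dots,\mu_N)$, where the rates $\mu_j>0$ may depend on $N$. Scalars added to matrices stand for multiples of the identity, and $\av{\cdot}$ denotes expectation. In the zero-range model of \cite{LF}, the field $\mathbf f$ is Gaussian and translation invariant, with magnitude $c>0$ and gradient fraction $\tau\in[0,1]$. Minus the Jacobian of \eqref{ode} is distributed as
\[
J=D+\sqrt c\,(X+\xi),\qquad
\av{X_{ij}X_{kl}}=\frac{\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk}}N,\qquad \av{\xi^2}=\frac\tau N,
\]
where the real matrix $X$ and the real scalar $\xi$ are independent centred Gaussians. Call a matrix \emph{stable} if all its eigenvalues have positive real part, and let $\chi$ be the indicator of stability. The Kac--Rice formula expresses the mean counts through $J$. As in \cite{LF}, the complexities are
\begin{equation}\label{def}
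\Xt=\lim_{N\to\infty}\frac1N\ln\frac{\av{|\det J|}}{\det D},\qquad
\Xs=\lim_{N\to\infty}\frac1N\ln\frac{\av{|\det J|\,\chi(J)}}{\det D}.
\end{equation}

Put $n_N=N^{-1}\sum_j\delta_{\mu_j}$. Throughout we assume that, for a probability measure $n$ on $(0,\infty)$,
\begin{equation}\label{H}\tag{H}
n_N\to n\ \text{ weakly},\qquad \int|\ln\lambda|\,dn_N\to\int|\ln\lambda|\,dn<\infty .
\end{equation}
Then $|\ln\lambda|$ is uniformly integrable. Hence $\|D\|\le e^{o(N)}$, and $\int h\,dn_N\to\int h\,dn$ for every continuous $h=O(1+|\ln\lambda|)$. In particular $N^{-1}\ln\det D\to\int\ln\lambda\,dn$, as is tacitly assumed in \cite{LF}.

Section \ref{results} states the results, and Section \ref{derivation} deduces the complexities from three random matrix estimates. Section \ref{power} treats power law rates. The estimates are proved in Appendix \ref{appA}, and a deterministic lemma in Appendix \ref{appB}. The only random matrix facts we quote are the joint eigenvalue density of the GOE and the standard norm bound for a Gaussian matrix.

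\section{Summary of the main results}\label{results}

\subsection{Random matrix results}

Replacing $D$ by $D/\sqrt c$ reduces \eqref{def} to the case $c=1$. We therefore study
\[
p(z)=\det(D+X+z),\qquad \mathcal S_x=\{D+X+x\text{ is stable}\}.
\]
The events $\mathcal S_x$ increase with $x\in\mathbb R$. For real $w$ and $x$ define the potentials
\begin{equation}\label{pot}
V(w)=\sup_{t>0}\Big\{\frac12\int\ln\big((\lambda+w)^2+t\big)\,dn-\frac t2\Big\},\qquad
\Phi(x)=\min_{s\in\mathbb R}\Big\{V(x-\tau s)+\frac{\tau s^2}2\Big\}.
\end{equation}
Let $V_N$ be defined as $V$, with $n_N$ in place of $n$. For $w>0$ put
\[
\ell(w)=\int\ln(\lambda+w)\,dn,\qquad g(w)=\int\frac{dn}{\lambda+w},\qquad x_w=w+\tau g(w),
\]
and let $\ell(0)=\int\ln\lambda\,dn$ and $\nu=\inf\{w>0:\int(\lambda+w)^{-2}dn\le1\}$. A sequence is \emph{superexponentially small} if it is $O(e^{-KN})$ for every $K$.

The following statements hold under \eqref{H} for all $0\le\tau\le1$. The first two show that $|p(x)|=e^{N\Phi(x)+o(N)}$ with high probability.

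\begin{proposition}\label{upper}
For real $w,s$, even $m\ge2$ and $N\ge2$,
\[
\av{p(w+\tau s)^m}^{1/m}\le 2N^m\,e^{N[V_N(w)+\tau s^2/2]} .
\]
\end{proposition}

\begin{proposition}\label{lower}
Fix $x\in\mathbb R$ and $\varepsilon>0$. The probability that
\begin{equation}\label{small}
\max_{z\in\mathbb C,\ |z-x|\le\delta}|p(z)|\le e^{N(\Phi(x)-\varepsilon)}
\end{equation}
tends to zero if $\delta=0$, and is superexponentially small for each fixed $\delta>0$.
\end{proposition}

\begin{proposition}\label{stab}
(a) If $x>x_u$ for some $u>\nu$, then $\Prob(\mathcal S_x)\to1$.

(b) If $\nu>0$ and $x<x_\nu$, then $\Prob(\mathcal S_x)$ is superexponentially small.
\end{proposition}

We also need some properties of the potentials.

\begin{lemma}\label{potlem}
(i) $V$ and $\Phi$ are continuous, $V_N\to V$ locally uniformly, and $-\frac12\le V_N(w)\le C+|w|$.

(ii) $V(w)=\ell(w)$ for $w\ge\nu$, and $\Phi(x_w)=\ell(w)+\tau g(w)^2/2$ for $w>\nu$. There is a real $s_0$ with $\Phi(\tau s_0)=V(0)+\tau s_0^2/2$.

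(iii) If $\nu>0$, then $\Phi$ is not real analytic at $x_\nu$.
\end{lemma}

\subsection{Annealed complexities}

Let $c_t=(\int\lambda^{-2}dn)^{-1}$, with $c_t=0$ if the integral diverges. For $c>c_t$ let $\Upsilon(c)$ and $\nu(c)$ be the unique positive solutions of
\begin{equation}\label{sc}
\int\frac{c\,dn}{\lambda^2+\Upsilon^2(c)}=1,\qquad \int\frac{c\,dn}{(\lambda+\nu(c))^2}=1 .
\end{equation}

\begin{theorem}
Assume \eqref{H} and let $c>0$.

(a) For $0\le\tau\le1$ the limit $\Xt$ exists and does not depend on $\tau$. It vanishes for $c\le c_t$, and
\begin{equation}\label{tot}
\Xt(c)=\int_{c_t}^c\frac{\Upsilon^2(y)}{2y^2}\,dy\qquad\text{for }c>c_t .
\end{equation}

(b) For $0<\tau\le1$ the limit $\Xs$ exists. It vanishes for $c\le c_t$, and
\begin{equation}\label{st}
\Xs(c,\tau)=\int_{c_t}^c\frac{\nu^2(y)}{2y^2}\,dy-\frac{1-\tau}{2c\tau}\,\nu^2(c)\qquad\text{for }c>c_t .
\end{equation}
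\end{theorem}

These are the formulae of \cite{LF}. They give the phase diagram found there: for $c>c_t$ we have $\Xt>0$, and $\Xs$ has the sign of $\tau-\tau_0(c)$, where $\tau_0(c)=\nu^2(c)/[\nu^2(c)+2c\,\Xs(c,1)]$.

\medskip\noindent\textbf{Remark.} Formula \eqref{st} is singular at $\tau=0$. There we show that $\Xs=-\infty$ for $c>c_t$. We also show that $\Xs=0$ for $c<c_t$, provided $\int\lambda^{-q}dn_N$ is bounded for some $q>2$. Assumption \eqref{H} alone does not suffice for this last statement; see Appendix \ref{endpoint}. We make no claim about $\Xs$ at the point $(c,\tau)=(c_t,0)$.

\section{Derivation of the complexities for a general relaxation spectrum}\label{derivation}

We take $c=1$ and restore $c$ at the end of each subsection. For $\tau>0$,
\begin{equation}\label{int}
\av{|\det J|}=\sqrt{\frac N{2\pi\tau}}\int e^{-Nx^2/2\tau}\av{|p(x)|}\,dx ,
\end{equation}
and $\av{|\det J|\chi(J)}$ is the same integral with the indicator of $\mathcal S_x$ inside the average. By Proposition \ref{upper}, for all real $x$ and $w$,
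\begin{equation}\label{line}
e^{-Nx^2/2\tau}\av{p(x)^2}^{1/2}\le2N^2\exp\Big(N\Big[V_N(w)+\frac{w^2-2wx}{2\tau}\Big]\Big).
\end{equation}
For $w=x$ the right side is at most $2N^2e^{N(C+|x|-x^2/2\tau)}$. So for any $K$, the complement of a large enough fixed interval contributes $O(e^{-KN})$ to either integral.

\subsection{Total complexity}

Taking $w=0$ in \eqref{line} gives $\av{|\det J|}\le e^{NV(0)+o(N)}$. Conversely, by Lemma \ref{potlem}, $\Phi(x)-x^2/2\tau>V(0)-\varepsilon$ on an interval around $\tau s_0$. Proposition \ref{lower} with $\delta=0$ and Fatou's lemma on that interval give $\av{|\det J|}\ge e^{N(V(0)-2\varepsilon)}$ for large $N$. If $\tau=0$, then $\det J=p(0)$ and $\Phi=V$, and Propositions \ref{upper} and \ref{lower} give the same growth rate directly.

Thus $\Xt=V(0)-\ell(0)$. For general $c$ this reads
\begin{equation}\label{tot2}
\Xt(c)=\max_{t\ge0}\Big\{\frac12\int\ln\Big(1+\frac t{\lambda^2}\Big)dn-\frac t{2c}\Big\}.
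\end{equation}
The expression is concave in $t$. Its maximum is at $t=0$ if $c\le c_t$, and at $t=\Upsilon^2(c)$ otherwise. In the second case stationarity in $t$ gives $\Xt'(c)=\Upsilon^2(c)/2c^2$. As $c\downarrow c_t$ we have $\Upsilon(c)\to0$, so $\Xt(c)\to0$ by dominated convergence. This proves part (a).

\subsection{Complexity of stable equilibria}

Let $\tau>0$. For $u>0$ put
\[
\phi(u)=\ell(u)-ug(u)-\frac{u^2}{2\tau}=\ell(u)+\frac{u^2-2ux_u}{2\tau}.
\]
This function extends continuously to $\phi(0)=\ell(0)$. For $u>\nu$, Lemma \ref{potlem}(ii) gives $\phi(u)=\Phi(x_u)-x_u^2/2\tau$.

Repeat the lower bound above on a short interval just to the right of $x_u$. By Proposition \ref{stab}(a), inserting the indicator of $\mathcal S_x$ does not affect it. Letting $u\downarrow\nu$, we get
\[
\av{|\det J|\chi(J)}\ge e^{N\phi(\nu)-o(N)} .
\]
If $\nu=0$, this matches the upper bound $\av{|\det J|}\le e^{N\ell(0)+o(N)}$, so $\Xs=0$.

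If $\nu>0$, fix $x'<x_\nu$. By Cauchy--Schwarz, \eqref{line} with $w=x$, and Proposition \ref{stab}(b), the contribution of $x\le x'$ is superexponentially small. For $x>x'$ take $w=\nu$ in \eqref{line} and integrate. This part has growth rate at most $\ell(\nu)+(\nu^2-2\nu x')/2\tau$, which tends to $\phi(\nu)$ as $x'\uparrow x_\nu$.

Hence $\Xs=\phi(\nu)-\ell(0)$. For general $c>c_t$ this reads
\begin{equation}\label{st2}
\Xs(c,\tau)=\int\Big[\ln\Big(1+\frac\nu\lambda\Big)-\frac\nu{\lambda+\nu}\Big]dn-\frac{\nu^2}{2c\tau},\qquad\nu=\nu(c).
\end{equation}
By \eqref{sc}, the derivative of the integral in $\nu$ is $\nu/c$. Therefore $\frac d{dc}\Xs(c,1)=\nu^2/2c^2$. As $c\downarrow c_t$ we have $\nu\to0$, so both the integral and $\nu^2/c=\int\nu^2(\lambda+\nu)^{-2}dn$ tend to zero. This proves \eqref{st} for $\tau=1$. The dependence on $\tau$ is explicit in \eqref{st2}, and part (b) follows. \qed

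\section{The complexities for a power law relaxation spectrum}\label{power}

The main example of \cite{LF} is $\mu_j=(j/N)^{1/\eta}$ with $\eta>0$, in units where the largest rate is $1$. By Stirling's formula it satisfies \eqref{H}, with $dn=\eta\lambda^{\eta-1}d\lambda$ on $(0,1)$ and $c_t=\max(0,1-2/\eta)$. Integration by parts gives $\int h\,dn=h(1)-\eta^{-1}\int\lambda h'\,dn$. Applying this to \eqref{tot2} and \eqref{st2} and using \eqref{sc}, we find for $c>c_t$
\[
\Xt=\frac12\ln(1+\Upsilon^2)+\Big(\frac1\eta-\frac12\Big)\frac{\Upsilon^2}c,\qquad
\Xs=\ln(1+\nu)-\frac\nu{1+\nu}+\Big(\frac1\eta-\frac1{2\tau}\Big)\frac{\nu^2}c .
\]
For instance, if $\eta<2$ then $\tau_0(c)\to\eta/2$ as $c\downarrow0$, because the first two terms of $\Xs$ add up to $O(\nu^2)$. The threshold expansions discussed in \cite[Section 4]{LF} involve only the one-dimensional integrals \eqref{sc}, and we do not repeat them.

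\section{Conclusion}

Under \eqref{H}, both complexity formulae follow from moment bounds on the characteristic polynomial. The proof also shows why $\Xt$ does not depend on $\tau$. By \eqref{pot}, this parameter acts on $V$ through an infimal convolution with a parabola, and the integral over $\xi$ undoes that operation.

We have not derived the eigenvalue density of \cite{LF}, nor the speed $N^2$ in Proposition \ref{stab}(b), since the complexities require neither. Jacobians with longer-range correlations are not covered.

\appendix
\section{Derivation of the random matrix results}\label{appA}

\subsection{Positive moments: proof of Proposition \ref{upper}}

Let $H$ and $Q$ be independent centred Gaussian $m\times m$ matrices. The matrix $H$ is Hermitian, with $\av{H_{ab}H_{cd}}=\tau\delta_{ad}\delta_{bc}/N$. The matrix $Q$ is complex antisymmetric, with independent circular entries of variance $1/N$ above the diagonal. Put $T_a=\sum_b(|H_{ab}|^2+|Q_{ab}|^2)$ and $T=\sum_aT_a$. Then $NT$ has the law of $\tau\chi^2_{m^2}+\chi^2_{m(m-1)}$, with independent chi-square variables. So
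\begin{equation}\label{chi}
\av{e^{\theta NT/2}}\le(1-\theta)^{-m^2},\qquad0\le\theta<1 .
\end{equation}

\begin{lemma}\label{dual}
For $a=1,\dots,m$ let $B_a=\diag(b_{1a},\dots,b_{Na})$ be complex diagonal matrices, and let $s_a\in\mathbb C$. Then
\begin{equation}\label{duality}
\Big\langle\prod_ae^{-N\tau s_a^2/2}\det(B_a+\tau s_a+X)\Big\rangle
=\Big\langle e^{-\ii N\sum_as_aH_{aa}}\prod_{j=1}^NP_j\Big\rangle .
\end{equation}
Here $P_j$ is a polynomial in $H,Q,\bar Q$ with constant term $\prod_ab_{ja}$, and
\begin{equation}\label{pf}
P_j^2=\det\begin{pmatrix}M_j&Q\\ \bar Q&M_j^T\end{pmatrix},\qquad M_j=\diag(b_{j1},\dots,b_{jm})+\ii H .
\end{equation}
\end{lemma}

\begin{proof}
First let all $s_a=0$. Write $\det(B_a+X)=\int\exp(\bar\psi_a^T(B_a+X)\psi_a)$, where $\psi_a,\bar\psi_a$ are vectors of $N$ anticommuting variables. The integral extracts the top coefficient in a finite-dimensional exterior algebra. The average of $\exp\sum_a\bar\psi_a^TX\psi_a$ is
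\[
\exp\Big(-\frac1{2N}\sum_{a,b}\big[(\bar\psi_a^T\bar\psi_b)(\psi_a^T\psi_b)+\tau(\bar\psi_a^T\psi_b)(\bar\psi_b^T\psi_a)\big]\Big).
\]
This is also the average of
\[
\exp\sum_{a,b}\Big(\ii H_{ab}\,\bar\psi_a^T\psi_b+\tfrac12Q_{ab}\,\bar\psi_a^T\bar\psi_b-\tfrac12\bar Q_{ab}\,\psi_a^T\psi_b\Big).
\]
After this replacement the integral factorises over $j=1,\dots,N$. The $j$th factor $P_j$ equals $\det M_j$ when $Q=0$. In general it is, up to sign, the Pfaffian of $\left(\begin{smallmatrix}Q&M_j\\-M_j^T&-\bar Q\end{smallmatrix}\right)$. Exchanging the block columns and negating the second block row gives \eqref{pf}.

For general $s_a$, apply this to $B_a+\tau s_a$. Then use, for each $a$, the Gaussian shift formula $\av{h(\ii H_{aa}+\tau s)}=e^{N\tau s^2/2}\av{h(\ii H_{aa})e^{-\ii NsH_{aa}}}$, valid for polynomials $h$.
\end{proof}

Rows $a$ and $m+a$ of the matrix in \eqref{pf} have the same length. Hadamard's inequality gives
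\begin{equation}\label{had}
|P_j|\le\prod_a\big(|b_{ja}|^2+2H_{aa}\im b_{ja}+T_a\big)^{1/2}.
\end{equation}
Now take $B_a=D+w$ and $s_a=s$, both real, so that the exponential on the right of \eqref{duality} has modulus one. With $\theta=1-1/N$, the definition of $V_N$ gives
\[
\prod_j\big((\mu_j+w)^2+T_a\big)^{1/2}\le\theta^{-N/2}\prod_j\big((\mu_j+w)^2+\theta T_a\big)^{1/2}\le2e^{NV_N(w)+\theta NT_a/2}.
\]
Multiplying over $a$ and using \eqref{chi} proves Proposition \ref{upper}. \qed

\subsection{Negative moments: proof of Proposition \ref{lower}}

Fix $k\ge1$ and put $\kappa=e^{-N^3}$. For real matrices $A$ of size $N$ and $\Lambda$ of size $k$, let $L$ be the map $U\mapsto AU+U\Lambda$ on $\mathbb R^{N\times k}$. Define
\begin{equation}\label{I}
I(A,\Lambda)=\det(L^TL+\kappa^2)^{-1/2}=\Big(\frac N{2\pi}\Big)^{Nk/2}\int e^{-\frac N2(|AU+U\Lambda|^2+\kappa^2|U|^2)}\,dU ,
\end{equation}
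where $|\cdot|$ is the Euclidean norm. This is invariant under orthogonal conjugation of $\Lambda$. We first treat an $N\times N$ matrix $G$ with independent centred Gaussian entries of variance $1/N$.

\begin{lemma}\label{gin}
Let $\Lambda=\diag(w_1,\dots,w_k)$ with $w_1<\dots<w_k$, and let $R=2+\|D\|+\max_a|w_a|$. There is a constant $C_k$, depending only on $k$, such that
\[
\av{I(D+G,\Lambda)}\le\frac{(NR)^{C_k}}{\prod_{b<a}(w_a-w_b)}\prod_ae^{-NV_N(w_a)} .
\]
\end{lemma}

\begin{proof}
Average \eqref{I} over $G$. The integrand becomes $e^{-N\kappa^2|U|^2/2}$ times the density, at the point $DU+U\Lambda$, of a centred Gaussian matrix with independent rows of covariance $(1+U^TU)/N$. Factor this density into the conditional densities of successive columns. The $a$th factor involves only the columns $u_1,\dots,u_a$ of $U$. We integrate in the order $u_k,\dots,u_1$, and bound each integral uniformly in the earlier columns.

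\emph{Step 1: conditioning.} Fix $a$ and put
\begin{gather*}
W=(u_1,\dots,u_{a-1}),\qquad S=1+WW^T,\qquad\Theta=\diag(w_a-w_b)_{b<a},\\
A=D+w_a,\qquad B=A+W\Theta W^T .
\end{gather*}
The earlier columns of $DU+U\Lambda$ form the matrix $AW-W\Theta$. By Gaussian regression, column $a$ has conditional mean $(AW-W\Theta)W^TS^{-1}u_a$ and conditional covariance $(1+u_a^TS^{-1}u_a)/N$ times the identity. Its value $Au_a$ differs from that mean by $BS^{-1}u_a$. Substitute $u_a=S^{1/2}y$, so that $|u_a|\ge|y|$, and put $r^2=1+|y|^2$. The integral over $u_a$ is at most
\[
\mathcal I_a=(\det S)^{1/2}\int\Big(\frac N{2\pi r^2}\Big)^{N/2}\exp\Big(-\frac{N|BS^{-1/2}y|^2}{2r^2}-\frac{N\kappa^2(r^2-1)}2\Big)dy .
\]

\emph{Step 2: the integral over $y$.} Let $t>0$ and $r_l=e^{l/N}$ for $l=0,1,\dots$. On the shell $r_l\le r<r_{l+1}$ we have
\[
r^{-N}\le e\,r_{l+1}^{-N},\qquad r^{-2}\ge r_{l+1}^{-2},\qquad 1\le e^{Nt/2}e^{-Nt|y|^2/2r_{l+1}^2}.
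\]
Insert these bounds and extend the integral to $\mathbb R^N$, where it is Gaussian. The shell contributes to $\mathcal I_a$ at most
\[
e^{1+Nt/2}\,\det S\,\det(B^2+tS)^{-1/2}\,e^{-N\kappa^2(r_l^2-1)/2}.
\]
The last factor is at most $\min(1,e^{N^4-l})$, so its sum over $l$ is $O(N^4)$. Since $B$ is symmetric and $S\ge1$,
\begin{equation}\label{Ia}
\mathcal I_a\le CN^4\,e^{Nt/2}\,\frac{\det S}{|\det(B+\ii\sqrt t)|}.
\end{equation}
The supremum defining $V_N(w_a)$ is attained at some $t_*\in[0,1]$. We take $t=t_*+1/N$, so that
\begin{equation}\label{tchoice}
\frac{e^{Nt/2}}{|\det(A+\ii\sqrt t)|}\le e^{1/2-NV_N(w_a)} .
\end{equation}

\emph{Step 3: passing from $B$ to $A$ cancels $\det S$.} Put $Z=W\Theta^{1/2}$ and $E=1+Z^T(A+\ii\sqrt t)^{-1}Z$. Then $\det(B+\ii\sqrt t)=\det(A+\ii\sqrt t)\det E$. Let $\zeta=1+2\ii R/\sqrt t$, so $|\zeta|\le3R\sqrt N$. Each diagonal entry $\alpha$ of $A$ has $|\alpha+\ii\sqrt t|\le R$, and hence
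\[
\re\frac\zeta{\alpha+\ii\sqrt t}=\frac{\alpha+2R}{\alpha^2+t}\ge\frac1R .
\]
Thus $\zeta E=E_1+\ii E_2$, with $E_1,E_2$ real symmetric and $E_1\ge1+Z^TZ/R$. Diagonalising $E_1^{-1/2}E_2E_1^{-1/2}$ shows that $|\det(\zeta E)|\ge\det E_1$. As $\Theta\le2R$,
\[
|\zeta|^k|\det E|\ge\det(1+Z^TZ/R)=\det\Theta\,\det(\Theta^{-1}+W^TW/R)\ge(2R)^{-k}\det\Theta\,\det S .
\]
With \eqref{Ia} and \eqref{tchoice}, this gives $\mathcal I_a\le CN^4(6R^2\sqrt N)^ke^{-NV_N(w_a)}/\det\Theta$. Now multiply over $a$.
\end{proof}

The elliptic case reduces to this lemma. Let $\tau>0$. Let $Y$ be an independent $k\times k$ matrix with independent centred Gaussian entries of variance $\tau/N$, and put $Y_\pm=(Y\pm Y^T)/2$. For fixed $U$, the centred Gaussian matrices $XU+UY_-$ and $GU+UY_+$ have the same law. Indeed, in both the covariance of the entries $(i,a)$ and $(j,b)$ is
\[
\frac1N\Big[\delta_{ij}(U^TU)_{ab}+\frac\tau2\delta_{ab}(UU^T)_{ij}+\frac\tau2U_{ib}U_{ja}\Big].
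\]
So \eqref{I} yields our second identity,
\[
\av{I(D+X,x+Y_-)}=\av{I(D+G,x+Y_+)} .
\]
The matrix $Y_+$ belongs to the GOE. The ordered eigenvalues of $x+Y_+$ have density
\[
C_{k,\tau}\,N^{k(k+1)/4}\prod_{b<a}(w_a-w_b)\prod_ae^{-N(w_a-x)^2/2\tau}.
\]
Its Vandermonde factor cancels the one in Lemma \ref{gin}. With $\Lambda=x+Y_-$, Lemma \ref{potlem}(i) gives
\begin{equation}\label{neg}
\av{I(D+X,\Lambda)}\le e^{o(N)}\Big(\int(1+|w|)^{C_k}e^{-N[V_N(w)+(x-w)^2/2\tau]}dw\Big)^k\le e^{-kN\Phi(x)+o(N)} .
\end{equation}
If $\tau=0$, take $\Lambda=\diag(x+(a-1)/N)_{a\le k}$ instead. The last bound in \eqref{neg} then follows from Lemma \ref{gin} directly. In both cases $\Lambda$ is independent of $X$, tends to $x$ in probability, and equals $x$ if $k=1$.

Suppose that \eqref{small} holds, that $\|\Lambda-x\|\le\delta$, and that $\|X\|\le N^2$. Then $\|L\|\le e^{o(N)}$, and $\det L$ is the product of the values of $p$ at the eigenvalues of $\Lambda$. So for large $N$
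\[
I(D+X,\Lambda)^{-2}\le(\det L)^2+\kappa^2(1+\|L\|^2)^{Nk}\le2e^{2kN(\Phi(x)-\varepsilon)} .
\]
A union bound over the entries gives $\Prob(\|X\|>N^2)\le2N^2e^{-N^3/4}$. By \eqref{neg} and Markov's inequality,
\[
\Prob\big(\eqref{small}\text{ holds}\big)\;\Prob(\|\Lambda-x\|\le\delta)\le e^{-kN\varepsilon+o(N)} .
\]
Take $k=1$ if $\delta=0$, and $k$ arbitrarily large if $\delta>0$. \qed

\subsection{Stability: proof of Proposition \ref{stab}(a)}\label{roots}

Let $m$ be odd and $\omega=e^{2\pi\ii/m}$. For an invertible $B=\diag(b_1,\dots,b_N)$ put
\[
F(B)=\prod_{a=1}^m\frac{e^{-N\tau s_a^2/2}\det(B_a+\tau s_a+X)}{\det B_a},\qquad B_a=\omega^aB,\quad s_a=\frac1N\Tr B_a^{-1}.
\]

\begin{lemma}\label{flat}
If $N^{-1}\sum_j|b_j|^{-2}\le\rho<1$, then $\av{|F(B)|^2}\le(1-\rho)^{-4m^2}$. If also $\|B^{-1}\|$ stays bounded as $N\to\infty$, then $\limsup_N\av{|F(B)-1|^2}\le\epsilon_m$. Here $\epsilon_m$ depends only on $m$ and $\rho$, and $\epsilon_m\to0$ as $m\to\infty$.
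\end{lemma}

\begin{proof}
Since $X$ is real, $|F(B)|^2=F(B)F(\bar B)$. So $F(B)$ and $|F(B)|^2$ are products of the same form, over a family of $m$ or $2m$ matrices $B_a$ that is permuted by multiplication by $\omega$. By Lemma \ref{dual}, the mean of either product is $\av{\mathcal Z}$, where
\[
\mathcal Z=e^{-\ii N\sum_as_aH_{aa}}\prod_j\frac{P_j}{\prod_ab_{ja}} .
\]
By \eqref{had} and $1+y\le e^y$, the $j$th factor has modulus at most $\exp\sum_a(H_{aa}\im b_{ja}+T_a/2)/|b_{ja}|^2$. Since $N\im s_a=-\sum_j\im b_{ja}/|b_{ja}|^2$, the terms linear in $H$ cancel against the prefactor. Hence $|\mathcal Z|\le e^{\rho NT/2}$, and \eqref{chi} gives the first claim.

Now hold $\sqrt NH$ and $\sqrt NQ$ fixed; their laws do not depend on $N$. Expand the logarithm of the determinant \eqref{pf} to second order. The linear terms again cancel against the prefactor, leaving
\[
\ln\mathcal Z=\frac N2\sum_{a,b}\rho_{ab}\big(|H_{ab}|^2+|Q_{ab}|^2\big)+O(N^{-1/2}),\qquad\rho_{ab}=\frac1N\Tr(B_aB_b)^{-1},\quad|\rho_{ab}|\le\rho .
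\]
By dominated convergence, $\av{\mathcal Z}$ differs by $o(1)$ from
\[
\prod_a\frac1{\sqrt{1-\tau\rho_{aa}}}\prod_{a<b}\frac1{(1-\tau\rho_{ab})(1-\rho_{ab})}
=\exp\sum_{l\ge1}\frac1{2l}\Big[(1+\tau^l)\sum_{a,b}\rho_{ab}^l-\sum_a\rho_{aa}^l\Big].
\]
Multiplying the family by $\omega$ leaves the bracket unchanged, but also multiplies it by $\omega^{-2l}$. As $m$ is odd, the bracket vanishes for $l<m$. The exponent is therefore $O(m^2\rho^m)$. The second claim follows from $\av{|F-1|^2}=\av{|F|^2}-2\re\av F+1$.
\end{proof}

Let $u>\nu$ and $x>x_u$, and choose $u'\in(\nu,u)$. For some $\rho<1$ and all large $N$, Lemma \ref{flat} applies to $B=D+w$ throughout $\re w\ge u'$. Let $\mathcal K=\{w:\re w\ge u,\ |w|\le3+1/u\}$, and let $\mathcal K'$ be its $(u-u')$-neighbourhood. The function $F(D+w)$ is holomorphic in $w$, so the mean value inequality gives
\[
\max_{w\in\mathcal K}|F(D+w)-1|^2\le\frac1{\pi(u-u')^2}\int_{\mathcal K'}|F(D+w)-1|^2\,d^2w .
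\]
Put $g_N(w)=N^{-1}\Tr(D+w)^{-1}$. The factor $a=m$ of $F(D+w)$ vanishes wherever $p(w+\tau g_N(w))$ does. Take expectations, let $N\to\infty$, and then let $m\to\infty$. It follows that, with probability tending to one,
\begin{equation}\label{nozero}
p(w+\tau g_N(w))\ne0\qquad\text{for all }w\in\mathcal K .
\end{equation}
Also $\|X\|\le3$ with probability tending to one. Indeed $X$ has the law of $\alpha G+\beta G^T$ with $\alpha^2+\beta^2=1$ and $2\alpha\beta=\tau$, and $\Prob(\|G\|>2+r)\le e^{-Nr^2/2}$ for $r>0$ \cite[Theorem II.13]{DS}.

Suppose $\|X\|\le3$ and $\mathcal S_x$ fails. Then $p(z)=0$ for some $z$ with $\re z\ge x>0$, and $|z|\le\min_j|\mu_j+z|\le\|X\|\le3$. On the half-plane $\re w\ge u$ we have $|g_N(w)|\le g_N(u)\le1/u$ and $|g_N'(w)|\le\rho$. For large $N$ we also have $x\ge u+\tau g_N(u)$. So $w\mapsto z-\tau g_N(w)$ is a contraction of that half-plane with values in $\mathcal K$. Its fixed point violates \eqref{nozero}. \qed

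\subsection{Instability: proof of Proposition \ref{stab}(b)}

Let $x<x_\nu$, and suppose that $\Prob(\mathcal S_x)\ge e^{-KN}$ along a subsequence. Let $z_1,\dots,z_N$ be the eigenvalues of $D+X$. On $\mathcal S_x$, the principal branch of the logarithm defines a holomorphic function
\[
h_N(z)=\frac1N\sum_j\ln(z+z_j),\qquad\re z>x .
\]
It is real for real $z$, and it satisfies $\re h_N=N^{-1}\ln|p|$ and $|h_N'(z)|\le1/(\re z-x)$.

Fix a real $y>x$ and $\varepsilon>0$. By Proposition \ref{upper} with $m$ arbitrarily large, the probability that $|p(y)|\ge e^{N(\Phi(y)+\varepsilon)}$ is superexponentially small. If $\mathcal S_x$ holds and $h_N(y)\le\Phi(y)-2\varepsilon$, the derivative bound gives $\re h_N\le\Phi(y)-\varepsilon$ on a fixed disc about $y$. By Proposition \ref{lower}, this too has superexponentially small probability. Hence, conditionally on $\mathcal S_x$, we have $h_N(y)\to\Phi(y)$ in probability along the subsequence.

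By a diagonal argument we can pick, for each $N$ in the subsequence, one matrix in $\mathcal S_x$ so that $h_N(y)\to\Phi(y)$ for all rational $y>x$. These functions $h_N$ are locally bounded, by the derivative bound. By Montel's theorem a further subsequence has a holomorphic limit, which by continuity equals $\Phi$ on $(x,\infty)$. So $\Phi$ is analytic at $x_\nu$, contrary to Lemma \ref{potlem}(iii). \qed

\subsection{Stable equilibria at $\tau=0$}\label{endpoint}

This subsection proves the Remark of Section \ref{results}; the Theorem does not use it. Scale to $c=1$. If $c>c_t$, then $x_\nu=\nu>0$. Cauchy--Schwarz and Propositions \ref{upper} and \ref{stab}(b) give $\Xs=-\infty$.

For $c\le c_t$, assumption \eqref{H} does not force $\Xs=0$. Adjoin a fraction $\delta<1$ of rates equal to $\delta$. The threshold becomes at most $\delta$, so $\Xs=-\infty$. If $\delta\to0$ slowly enough with $N$, this value persists, while \eqref{H} holds with the original $n$.

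Now let $c<c_t$, and let $\int\lambda^{-q}dn_N$ be bounded for some $q\in(2,4)$. This covers rates separated from zero, and the power law with $\eta>2$. Then $\int\lambda^{-2}dn_N\to\int\lambda^{-2}dn<1$. For $\re w\ge0$ and $w\ne0$ we also have $\int|\lambda+w|^{-4}dn_N\le C|w|^{q-4}$. So for a small fixed $\delta$, Lemma \ref{flat} applies with a fixed $\rho<1$ to
\[
B^{-1}=(D+w)^{-1}-\zeta(D+w)^{-2},\qquad|\zeta|=\delta|w|^{2-q/2},
\]
apart from finitely many $\zeta$. Since $F(B)$ is a polynomial in the entries of $B^{-1}$, Cauchy's formula in $\zeta$ gives
\[
\limsup_N\av{|\partial_wF(D+w)|}\le\delta^{-1}\sqrt{\epsilon_m}\,|w|^{q/2-2}.
\]
It also gives a bound $C_m|w|^{q/2-2}$ uniform in large $N$. This is integrable along the boundary of the half-disc $\{\re w\ge0,\ |w|\le3\}$. Integrate from $w=3$ and use the maximum principle. On the half-disc, $\limsup_N\av{\max|F(D+w)-1|}\le C\sqrt{\epsilon_m}$. As in Appendix \ref{roots}, it follows that $\Prob(\mathcal S_0)\to1$. Proposition \ref{lower} then gives $\Xs=\Xt=0$.

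\section{Properties of the potentials}\label{appB}

We prove Lemma \ref{potlem}.

(i) The expression maximised in \eqref{pot} is concave in $t$ and nonincreasing for $t\ge1$. Taking $t=1$ gives $V_N\ge-\frac12$. Restricting to $t\le1$ gives $V_N(w)\le\int\ln(1+\lambda+|w|)\,dn_N\le C+|w|$. The same bounds hold for $V$. Restricting to $t\in[\delta,1]$ lowers the supremum by at most $\delta/2$, and on that interval the expressions converge uniformly by \eqref{H}. So $V_N\to V$ pointwise.

Writing $\zeta=w\pm\ii\sqrt t$, we have
\[
V(w)+\frac{w^2}2=\sup_{\re\zeta=w}\Big\{\int\ln|\lambda+\zeta|\,dn+\frac{\re(\zeta^2)}2\Big\}.
\]
The function in braces is subharmonic, and it tends to $-\infty$ as $|\im\zeta|\to\infty$, uniformly in vertical strips. By the three lines theorem (the maximum principle in a strip, after subtracting an affine function of $\re\zeta$), the function $V(w)+w^2/2$ is convex. The same holds for $V_N$. Hence $V$ is continuous and the convergence is locally uniform. For $\tau>0$, the function $\Phi(x)-x^2/2\tau$ is a finite-valued infimum of affine functions, so it is continuous. For $\tau=0$ we have $\Phi=V$.

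(ii) For $w\ge0$, the expression maximised in \eqref{pot} equals $\ell(w)$ at $t=0$, with right derivative $\frac12(\int(\lambda+w)^{-2}dn-1)$. So $V(w)=\ell(w)$ for $w\ge\nu$, and $V(w)>\ell(w)$ for $0\le w<\nu$.

By convexity, for every real $w$ there is a real $s$ such that $V(w+y)\ge V(w)+sy-y^2/2$ for all $y$. If $w>\nu$, then $s=V'(w)=g(w)$. For any $s'$, taking $y=\tau(s-s')$ gives
\[
V(w+\tau s-\tau s')+\frac{\tau s'^2}2\ge V(w)+\frac{\tau s^2}2+\frac{\tau(1-\tau)}2(s-s')^2 .
\]
Thus $\Phi(w+\tau s)=V(w)+\tau s^2/2$. Apply this with $w>\nu$ and with $w=0$.

(iii) Suppose that $\Phi$ is analytic at $x_\nu$. Since $\nu>0$, the functions $\ell$ and $g$ are analytic at $\nu$. So the identity $\Phi(x_w)=\ell(w)+\tau g(w)^2/2$ extends to a neighbourhood of $\nu$. Differentiating gives $(\Phi'(x_w)-g(w))(1+\tau g'(w))=0$. The second factor is positive for $w>\nu$, so $\Phi'(x_w)=g(w)$ throughout the neighbourhood.

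Take $w$ slightly below $\nu$, and let $s$ attain the minimum defining $\Phi(x_w)$. If $\tau>0$, the parabola $x\mapsto V(x_w-\tau s)+(x-x_w+\tau s)^2/2\tau$ touches $\Phi$ from above at $x_w$. Hence $s=\Phi'(x_w)=g(w)$, and $\Phi(x_w)=V(w)+\tau g(w)^2/2$. This last equality is trivial if $\tau=0$. Comparing it with the extended identity gives $V(w)=\ell(w)$, which is false for $w<\nu$. \qed

\end{document}
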